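# A Short Proof of Universal Denoising for Discrete-time Continuous-Amplitude Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded real sequence is observed through a known memoryless channel. Sivaramakrishnan and Weissman proposed a denoiser for this setting, based on kernel density estimation. Their main theorem says that, on every sequence, it asymptotically performs as well as the best sliding-window rule of growing order. We give a short proof under weaker regularity assumptions. It rests on one inequality, which bounds a difference of risks by the distance between output densities, with constants independent of the window length. The printed theorem needs two corrections, and we show by example that it fails without them. Universality for stationary sources follows in a few lines.

## I. Introduction

A sequence $x_1,x_2,\dots$ in a bounded interval is sent through a known memoryless channel and must be estimated from the real-valued outputs. Nothing is assumed about how it was generated. A denoiser is *universal* if its loss is asymptotically no larger than that of the best sliding-window rule chosen with knowledge of the sequence.

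For finite alphabets, the DUDE of Weissman et al. [2] is universal. Dembo and Weissman [3] allowed a general output alphabet. They estimate the empirical law of the clean windows, round it, and apply the corresponding Bayes rule. A union bound over the rounded laws accounts for using the data twice. Sivaramakrishnan and Weissman [1] carried this plan over to continuous inputs, using a kernel density estimate and a minimum-distance fit. Their main result, [1, Theorem 7], is the subject of this paper.

Later work changes the scheme or the setting. The scheme of [4] quantizes the noisy contexts and runs the symbol-by-symbol denoiser of [1] within each. Park and Moon [5] treat finite inputs, with a guarantee conditional on the accuracy of a trained network. Frey, Manton and Zhu [6] study unknown channels and i.i.d. signals. In statistics, competition with window rules is known as the extended compound decision problem [7], and compact families with equicontinuous risks are familiar in compound decision theory [8], [9].

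The difficulty with continuous inputs is that channel inversion is ill-posed while the dimension of the window grows. The argument of [1] shows that the estimated input law converges, and then transfers this to risks through several metrics on probability laws. The proof of its Theorem 4 bounds the bounded-Lipschitz distance between input laws by the $L_1$ distance between their outputs. That bound does not follow from continuity of the inverse, and it fails for two point masses under Gaussian noise of large variance.

Our proof does not recover the law of the clean window. The loss involves only the central symbol, so we freeze the noisy context and invert the channel in that coordinate alone. For finite inputs this is the idea behind the DUDE and [5, Lemma 1], and [4] builds it into the algorithm. Here it is used only in the analysis. A compactness argument, of the kind that proves Ehrling's lemma [10], gives a one-symbol inequality that is *homogeneous* in the input measure. Homogeneity lets us integrate it over contexts of any length at no cost (Lemma 2). Related qualitative arguments appear in the study of filter stability [11]. The remaining ingredients are a variance calculation and the union bound of [3]. This removes the comparison of metrics, the Lipschitz estimates for risks, the Taylor and multinomial analysis of the kernel estimate, and the separate treatment of the symbol-by-symbol case.

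Two points in the statement of [1, Theorem 7] must be corrected.

- The denoiser of [1] learns a separate rule on each of $2k+1$ subsequences. It can therefore *outperform* the best single rule, and the printed two-sided limit can fail. For that denoiser we prove the upper bound, which is the universality claim, and identify its exact asymptotic loss. We prove the two-sided limit as printed for the same construction applied to all windows together.
- The growth conditions of [1] allow probabilities to be rounded so coarsely that they all become zero. We replace them with explicit sufficient conditions. These can be met for every channel considered. They include the Gaussian example of [1] once its rounding step is reduced, and they allow much longer windows.

Section II fixes the setting. Section III describes the denoiser and states two lemmas. Section IV contains the main theorem, Section V treats stationary sources, and Section VI concludes. The proofs are in Appendices A–E. Appendix F gives the two counterexamples and is not used in the proofs.

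## II. Problem Setting and Notations

Let $I=[a,b]$ with $a<b$, and let $\mathbf x\in I^\infty$ be deterministic. The channel is a jointly measurable family of probability densities $f_x(y)$ on $\mathbb R$, indexed by $x\in I$. We assume the following.

- **C1.** The outputs $Y_i$ are independent, and $Y_i$ has density $f_{x_i}$.
- **C2.** The map $x\mapsto f_x$ is continuous from $I$ into $L_1(\mathbb R)$.
- **C3.** Distinct probability laws on $I$ produce distinct output laws.
- **L1.** The loss $\Lambda:I^2\to[0,\infty)$ is continuous.

Condition C3 is the invertibility assumption of [1], while C2 and L1 weaken its Lipschitz assumptions. We scale the loss so that $\Lambda\le1$, and write $\lambda(\cdot)$ for its modulus of continuity in the maximum norm on $I^2$.

Fix $k\ge0$ and put $m=2k+1$. A *rule of order $k$* is a measurable map $g:\mathbb R^m\to I$. For $u=(u_{-k},\dots,u_k)\in I^m$, let $f_u(y)=\prod_j f_{u_j}(y_j)$. By telescoping, the $L_1$ distance between two product densities is at most the sum of the distances between their factors. In particular, $u\mapsto f_u$ is $L_1$-continuous.

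For a finite signed measure $\mu$ on $I^m$, with total variation norm $\|\mu\|$, define
$$
f_\mu(y)=\int f_u(y)\,\mu(du),\qquad
R(\mu,g)=\iint \Lambda(u_0,g(y))\,f_u(y)\,dy\,\mu(du).
$$
Both are linear in $\mu$. For a probability law $P$, let $R^*(P)=\inf_g R(P,g)$.

At block length $n$, the window centers form the set $S_0=\{k+1,\dots,n-k\}$. Its residue classes modulo $m$ are the *phases* $S_1,\dots,S_m$. Each has at least
$$
N=\lfloor (n-2k)/m\rfloor
$$
elements, and we assume $N\ge1$. Within a phase, the noisy windows $W_i=(Y_{i-k},\dots,Y_{i+k})$ do not overlap and are therefore independent.

For $0\le s\le m$, let $P_s$ be the empirical law of the clean windows $(x_{i-k},\dots,x_{i+k})$, $i\in S_s$. Put
$$
L_s(g)=\frac1{|S_s|}\sum_{i\in S_s}\Lambda(x_i,g(W_i)),
$$
so that $\mathbb E L_s(g)=R(P_s,g)$ for a fixed rule $g$. With $w_s=|S_s|/|S_0|$, the benchmark of [1] and its phase-by-phase version are
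$$
D_k(x^n)=R^*(P_0),\qquad \bar D_k(x^n)=\sum_{s=1}^m w_sR^*(P_s).
$$
Since $P_0=\sum_{s\ge1}w_sP_s$, we have $\bar D_k\le D_k$. The sliding-window denoisability is
$$
D(\mathbf x)=\lim_{k\to\infty}\limsup_{n\to\infty}D_k(x^n).
$$

## III. Construction of the Universal Denoiser and Preliminaries

The construction is that of [1]. Choose $h,\Delta,\delta>0$ and any probability density $K$ on $\mathbb R^m$, and put $K_h(y)=h^{-m}K(y/h)$. Let the grid $\mathcal A$ consist of $b$ and the points $a,a+\Delta,a+2\Delta,\dots$ in $I$. Write $A=|\mathcal A|\ge2$. A rule is learned from the windows in $S_s$ in four steps.

1. Form the kernel estimate $\hat f_s(y)=|S_s|^{-1}\sum_{i\in S_s}K_h(y-W_i)$.
2. Let $\hat P_s$ minimize $\|\hat f_s-f_P\|_1$ over all laws $P$ that arise as $P_s$ for some input in $I^n$. The objective is jointly continuous in that input and the data, so the lexicographically first minimizing input gives a measurable choice.
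3. Move the mass of $\hat P_s$ to $\mathcal A^m$ by rounding each coordinate up. Then round each of the $A^m$ masses to a nearest multiple of $\delta$. Call the resulting measure $Q_s$.
4. Use the rule $g[Q_s]$, where $g[Q](y)$ is the smallest $\hat x\in\mathcal A$ minimizing $\sum_{u\in\mathcal A^m}\Lambda(u_0,\hat x)f_u(y)Q(u)$.

Step 4 minimizes pointwise in $y$, so $g[Q]$ minimizes $R(Q,\cdot)$ among $\mathcal A$-valued rules. By Step 3, the learned rule lies in a deterministic set $\mathcal G$ with
$$
|\mathcal G|\le(2+1/\delta)^{A^m}. \tag{1}
$$

The *split* denoiser, which is that of [1], applies $g[Q_s]$ on phase $s$. The *pooled* denoiser applies $g[Q_0]$ throughout $S_0$. Their losses are
$$
L_{\rm split}=\sum_{s=1}^m w_sL_s(g[Q_s]),\qquad L_{\rm pool}=L_0(g[Q_0]).
$$
The $2k$ boundary symbols are reconstructed as $a$. Counting them in the loss, or weighting the phases equally as in [1], changes it by $O(m/n)$, which will tend to zero.

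### A. Density Estimation

Define the smoothing error and the tail mass of the channel by
$$
\omega=\sup_{u\in I^m}\|f_u*K_h-f_u\|_1,\qquad
\tau(T)=\sup_{u\in I^m}\int_{\|y\|_\infty>T}f_u(y)\,dy,
$$
and let
$$
\eta=\omega+\inf_{T,B>0}\left[\tau(T)+\int(K-B)_++\sqrt{\frac{B(2T/h)^m}{N}}\ \right].
$$
The truncation level $B$ serves only to allow unbounded kernels. The next lemma is the usual bias–variance bound of $L_1$ density estimation [12]. It is proved in Appendix A.

**Lemma 1.** *For every $x^n$ and every phase $1\le s\le m$, we have $\mathbb E\|\hat f_s-f_{P_s}\|_1\le2\eta$.*

### B. Channel Inversion

The true law $P_s$ is a candidate in Step 2, so the triangle inequality gives
$$
\|f_{\hat P_s}-f_{P_s}\|_1\le2\|\hat f_s-f_{P_s}\|_1. \tag{2}
$$
Let $\xi=\sup\{\|f_u-f_v\|_1:\|u-v\|_\infty\le\Delta\}$. The two roundings in Step 3 change the output density in $L_1$ by at most $\xi$ and $A^m\delta$, respectively. Hence
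$$
\|f_{Q_s}-f_{P_s}\|_1\le2\|\hat f_s-f_{P_s}\|_1+\xi+A^m\delta. \tag{3}
$$
The following lemma, proved in Appendix B, turns (3) into a bound on risks.

**Lemma 2.** *For every $\epsilon>0$ there is $M_\epsilon<\infty$, depending only on $\epsilon$, the channel and the loss, such that*
$$
|R(\mu,g)|\le\epsilon\|\mu\|+M_\epsilon\|f_\mu\|_1
$$
*for every $k\ge0$, every finite signed measure $\mu$ on $I^{2k+1}$, and every rule $g$ of order $k$.*

## IV. Performance Guarantees

We first state a finite-sample bound, which takes the place of [1, Theorems 4 and 6]. Its proof is in Appendix C.

**Theorem 1.** *Let $\epsilon,t>0$, assume $A^m\delta\le1$, and put*
$$
\gamma=4\eta+2t+\xi+A^m\delta,\qquad
\alpha=3m(2+1/\delta)^{A^m}e^{-Nt^2/2}.
$$
*For every $x^n\in I^n$, with probability at least $1-\alpha$,*
$$
\max_{0\le s\le m}\bigl|L_s(g[Q_s])-R^*(P_s)\bigr|\le t+\lambda(\Delta)+6\epsilon+2M_\epsilon\gamma.
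$$

### Intuition behind the proof of Theorem 1

The measures $Q_s$ and $P_s$ produce nearly the same output density. By Lemma 2 they assign nearly the same risk to every rule, so a rule that is optimal for one is nearly optimal for the other. The learned rule comes from a small fixed set, so its realized loss is close to its risk.

### Growth conditions and the main theorem

Now let the parameters depend on $n$, subject to the following conditions.

- **G1.** $\eta\to0$.
- **G2.** $\Delta\to0$, $\xi\to0$ and $A^m\delta\to0$.
- **G3.** $A^m\log(2+1/\delta)=o(N)$.

They require a consistent density estimate, vanishing rounding errors and a subexponential number of rules. None involves $\mathbf x$ or $M_\epsilon$.

**Theorem 2.** *Under G1–G3, for every $\mathbf x\in I^\infty$, almost surely,*
$$
\lim_{n\to\infty}\bigl[L_{\rm pool}-D_{k_n}(x^n)\bigr]=0,\qquad
\lim_{n\to\infty}\bigl[L_{\rm split}-\bar D_{k_n}(x^n)\bigr]=0.
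$$
*In particular, $\limsup_n[L_{\rm split}-D_{k_n}(x^n)]\le0$ almost surely.*

*Proof.* Since $A\ge2$, condition G3 gives $m=O(\log n)$, and so $N\ge\sqrt n$ for large $n$. It also gives $\alpha\le3me^{-Nt^2/4}$ for large $n$, which is summable. By Theorem 1 and the Borel–Cantelli lemma,
$$
\limsup_n\ \max_{0\le s\le m}\bigl|L_s(g[Q_s])-R^*(P_s)\bigr|\le t+6\epsilon+4M_\epsilon t\quad\text{a.s.}
$$
Let $t\downarrow0$ and then $\epsilon\downarrow0$ through the rationals. The case $s=0$ is the first limit. Averaging over the phases gives the second, and $\bar D_k\le D_k$ gives the last claim. ∎

For $k_n=0$ the two denoisers coincide, and we obtain the symbol-by-symbol result [1, Theorem 5] under G1–G3. For growing windows we obtain [1, Corollary 1].

**Corollary 1.** *If in addition $k_n\to\infty$, then the loss $L$ of either denoiser satisfies $\limsup_nL\le D(\mathbf x)$ almost surely, for every $\mathbf x$.*

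*Proof.* A rule of order $l\le k_n$ is also one of order $k_n$. Since $\Lambda\ge0$, this gives $(n-2k_n)D_{k_n}(x^n)\le(n-2l)D_l(x^n)$. By Theorem 2, for each fixed $l$,
$$
L\le D_l(x^n)+o(1)\quad\text{a.s.} \tag{4}
$$
Let $n\to\infty$ and then $l\to\infty$. ∎

Appendix D shows that the growth conditions can always be met.

**Proposition 1.** *Take $h=\Delta=1/\log n$ and $\delta=1/n$.*

*(a) For every channel satisfying C1–C3 and every choice of one kernel in each dimension, G1–G3 hold for some $k_n\to\infty$.*

*(b) Let $K$ be the $m$-fold product of a fixed bounded kernel. Suppose that for $k=0$ we have $\xi=O(\Delta)$, $\omega=O(h)$ and $\tau(T)=O(T^{-c})$ for some $c>0$. Then G1–G3 hold for every $k_n=o(\log n/\log\log n)$.*

Part (b) applies, for example, to additive Gaussian noise and any bounded kernel with a finite first moment. It includes the window order $\log\log n$ suggested in [1].

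## V. Universality in the Stochastic Setting

Let the input now be a stationary $I$-valued process $\mathbf X$, with C1 holding conditionally on $\mathbf X$. Its denoisability is
$$
\mathbb D=\lim_{n\to\infty}\ \inf_{\hat X^n}\ \frac1n\sum_{i=1}^n\mathbb E\,\Lambda\bigl(X_i,\hat X_i(Y^n)\bigr),
$$
where the infimum is over all measurable maps $\hat X^n:\mathbb R^n\to I^n$. Appendix E proves that the limit exists and establishes the following result, which corresponds to [1, Theorem 8].

**Theorem 3.** *Assume G1–G3 and $k_n\to\infty$, and let $L$ be the loss of either denoiser. Then $\mathbb EL\to\mathbb D$ for every stationary $\mathbf X$. If $\mathbf X$ is ergodic, then also $\limsup_nL=\mathbb D$ almost surely.*

## VI. Conclusion and Future Directions

The denoiser of [1] is universal because it fits the density of the noisy windows and because the channel is invertible for a single symbol. The conditioning of that inverse enters the error bound through $M_\epsilon$, but it places no restriction on the window length. Our $M_\epsilon$ comes from compactness and is not explicit. A bound on it for a particular channel would turn Theorem 1 into a rate of convergence.

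## Appendix A. Proof of Lemma 1

Write $f=f_{P_s}$ and $\hat f=\hat f_s$, and fix $T,B>0$. Let $\tilde f\le\hat f$ be the estimate formed with $\min(K,B)$ in place of $K$. Since $\mathbb E\hat f=f*K_h$,
$$
\|f-\mathbb E\tilde f\|_1\le\omega+\int(K-B)_+.
$$
The windows of a phase are independent, so
$$
\int\operatorname{Var}\tilde f(y)\,dy\le\frac1{|S_s|h^m}\int\min(K,B)^2\le\frac B{Nh^m}.
$$
Both $f$ and $\hat f$ are probability densities. Hence
$$
\tfrac12\|\hat f-f\|_1=\int(f-\hat f)_+
\le\tau(T)+\|f-\mathbb E\tilde f\|_1+\int_{[-T,T]^m}|\mathbb E\tilde f-\tilde f|.
$$
By the Cauchy–Schwarz inequality, the last term has expectation at most $\sqrt{(2T)^mB/(Nh^m)}$. Take expectations and then the infimum over $T$ and $B$. ∎

## Appendix B. Proof of Lemma 2

*The case $k=0$.* Suppose no constant works for some $\epsilon$. By homogeneity there are signed measures $\mu_j$ on $I$ with $\|\mu_j\|=1$, and rules $g_j$, such that
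$$
1\ge|R(\mu_j,g_j)|>\epsilon+j\|f_{\mu_j}\|_1. \tag{5}
$$
In particular $\|f_{\mu_j}\|_1\to0$. The functions $r_j(x)=\int\Lambda(x,g_j(y))f_x(y)\,dy$ take values in $[0,1]$. They are equicontinuous, because
$$
|r_j(x)-r_j(x')|\le\lambda(|x-x'|)+\|f_x-f_{x'}\|_1.
$$
By the Arzelà–Ascoli theorem and weak-* compactness, we may pass to a subsequence along which $r_j\to r$ uniformly and $\mu_j\to\mu$ against continuous functions.

For bounded measurable $\phi$, the function $x\mapsto\int\phi f_x$ is continuous by C2. Therefore $\int\phi f_\mu=\lim_j\int\phi f_{\mu_j}=0$, and so $f_\mu=0$ almost everywhere. The positive and negative parts of $\mu$ thus have the same output density, and hence the same mass. If that mass were positive, normalizing them would contradict C3. So $\mu=0$, and
$$
|R(\mu_j,g_j)|=\Bigl|\int r_j\,d\mu_j\Bigr|\le\|r_j-r\|_\infty+\Bigl|\int r\,d\mu_j\Bigr|\to0.
$$
This contradicts (5).

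*General $k$.* Write $y=(y_0,z)$, where $z=(y_j)_{j\ne0}$ is the context. Put
$$
p_u(z)=\prod_{j\ne0}f_{u_j}(y_j),\qquad v(z)=\int p_u(z)\,|\mu|(du).
$$
Then $\int v=\|\mu\|$. For almost every $z$, the formula
$$
\mu_z(J)=\int\mathbf 1\{u_0\in J\}\,p_u(z)\,\mu(du)
$$
therefore defines a finite signed measure on $I$, with $\|\mu_z\|\le v(z)$. By Fubini's theorem,
$$
f_{\mu_z}(y_0)=f_\mu(y_0,z)\ \text{ a.e.},\qquad
R(\mu,g)=\int R\bigl(\mu_z,g(\cdot,z)\bigr)\,dz.
$$
Apply the case $k=0$ to each $\mu_z$ and integrate:
$$
|R(\mu,g)|\le\int\Bigl(\epsilon\,v(z)+M_\epsilon\int|f_\mu(y_0,z)|\,dy_0\Bigr)dz
=\epsilon\|\mu\|+M_\epsilon\|f_\mu\|_1.\qquad∎
$$

## Appendix C. Proof of Theorem 1

We use McDiarmid's inequality [13]. If $Z$ is a function of $q$ independent variables, and changing one variable changes $Z$ by at most $c/q$, then
$$
\Pr(Z-\mathbb EZ>t)\le e^{-2qt^2/c^2}.
$$
Within a phase, this applies to $\|\hat f_s-f_{P_s}\|_1$ with $c=2$, as in [14]. It applies to $\pm L_s(g)$ with $c=1$ for each fixed $g$. By Lemma 1, (1) and a union bound, with probability at least $1-\alpha$,
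$$
\|\hat f_s-f_{P_s}\|_1\le2\eta+t,\qquad
\max_{g\in\mathcal G}|L_s(g)-R(P_s,g)|\le t \tag{6}
$$
for all $1\le s\le m$. Averaging with the weights $w_s$ gives (6) for $s=0$ as well.

On this event, fix $s$ and write $P=P_s$ and $Q=Q_s$. We have $\|Q-P\|\le2+A^m\delta\le3$, and (3) gives $\|f_Q-f_P\|_1\le\gamma$. By Lemma 2,
$$
|R(Q,g)-R(P,g)|\le\theta:=3\epsilon+M_\epsilon\gamma\quad\text{for every rule }g.
$$
Given any rule $g$, let $g'$ be $g$ with its values rounded up to $\mathcal A$. Then
$$
R(P,g[Q])\le R(Q,g[Q])+\theta\le R(Q,g')+\theta\le R(P,g')+2\theta\le R(P,g)+\lambda(\Delta)+2\theta.
$$
Thus $0\le R(P,g[Q])-R^*(P)\le\lambda(\Delta)+2\theta$. Since $g[Q]\in\mathcal G$, the second inequality in (6) completes the proof. ∎

## Appendix D. Proof of Proposition 1

(a) Fix $k$. The set $\{f_u:u\in I^m\}$ is compact in $L_1$. The operators $f\mapsto f*K_h-f$ and $f\mapsto f\mathbf 1\{\|y\|_\infty>T\}$ have norm at most $2$. They tend to zero on each $f\in L_1$, as $h\to0$ and $T\to\infty$ respectively, and hence uniformly on compact sets. So $\omega\to0$ and $\tau(T)\to0$. Letting $n\to\infty$ and then $T,B\to\infty$ gives G1. Uniform continuity gives $\xi\to0$, and $A^m=O((\log n)^m)$ gives the rest of G2 and G3.

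Now let $k_n$ be the largest $k\ge1$ for which $N\ge1$ and
$$
\eta+\xi+A^m\delta+A^m\log(2+1/\delta)/N\le1/k.
$$
Every fixed $k$ qualifies for all large $n$. Thus $k_n\to\infty$, and G1–G3 hold.

(b) Each of $\xi$, $\omega$ and $\tau(T)$ is at most $m$ times its value for $k=0$. With $T=(\log n)^{1/c}$, all three are $O(m/\log n)=o(1)$. With $B=\|K\|_\infty$, both $A^m$ and $B(2T/h)^m$ are at most $\exp(O(m\log\log n))=n^{o(1)}$, whereas $N=n^{1-o(1)}$. ∎

## Appendix E. Proof of Theorem 3

Extend $(\mathbf X,\mathbf Y)$ to a two-sided stationary process. For a rule $g$ of order $l$, put $\rho(g)=\mathbb E\Lambda(X_0,g(Y_{-l}^l))$. Let $d$ be the infimum of $\rho(g)$ over rules of all orders.

The $i$th output of any $n$-block denoiser is a function of $Y_{i-n}^{i+n}$. By stationarity, its expected loss is at least $d$. In particular, $\mathbb EL\ge d$.

Conversely, fix $g$ of order $l$, and let $Z_n$ be its risk under the empirical law of the order-$l$ windows of $X^n$. Then $Z_n\ge D_l(X^n)$. Applying (4) conditionally on $\mathbf X$ gives $(L-Z_n)_+\to0$ almost surely. Since $\mathbb EZ_n=\rho(g)$, bounded convergence gives $\limsup_n\mathbb EL\le\rho(g)$. Hence $\mathbb EL\to d$, and the limit defining $\mathbb D$ exists and equals $d$.

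If $\mathbf X$ is ergodic, then $Z_n\to\rho(g)$ almost surely by the ergodic theorem. A sequence of rules with $\rho(g)\to d$ then gives $\limsup_nL\le d$ almost surely. Fatou's lemma applied to $1-L$ gives $\mathbb E\limsup_nL\ge d$, so equality holds almost surely. ∎

## Appendix F. Comparison to the Statement in [1]

Both examples use additive standard Gaussian noise and unscaled squared loss.

### 1) The split denoiser can outperform $D_{k_n}$

Let $I=[-1,1]$, and take any parameters satisfying G1–G3 with $k_n\to\infty$. For $k\ge1$, put $c_i=1$ if $i\bmod m\in\{0,\dots,k\}$, and $c_i=-1$ otherwise. Call a $\pm1$ string of length $m^2$ a *block* if
$$
x_{i-k}\,x_i\,x_{i+k}=c_i\qquad(k<i\le m^2-k).
$$
Any $2k$ consecutive symbols may be chosen freely, and they determine the block. As the block ranges over all $4^k$ possibilities, its window at position $i$ therefore runs once through
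$$
H_{c_i}=\{u\in\{\pm1\}^m:u_{-k}u_0u_k=c_i\}.
$$
Concatenate all the blocks and repeat periodically to obtain $\mathbf x^{(k)}$. For $k=k_n$, the period $m^24^k$ is $o(n)$, by G3 and $A\to\infty$. Put $n_j=j!$, and for large $j$ let $\mathbf x$ agree with $\mathbf x^{(k_{n_j})}$ on $(n_{j-1},n_j]$.

At $n=n_j$, only a vanishing fraction of the windows in any phase straddle two blocks or fall outside the complete periods in this interval. So, uniformly over the phases, $P_s$ is within $o(1)$ in total variation of the uniform law on $H_1$ or on $H_{-1}$. The two signs occur in $k+1$ and $k$ phases, so $P_0$ is within $o(1)$ of the uniform law on $\{\pm1\}^m$.

Let $U_-,U_+$ be independent fair signs, let $U_0=U_-U_+$, and let $V_-,V_0,V_+$ be their noisy versions. Along $n_j$,
$$
D_{k_n}(x^n)\to\mathbb E\operatorname{Var}(U_0\mid V_0),\qquad
\bar D_{k_n}(x^n)\to\mathbb E\operatorname{Var}(U_0\mid V_-,V_0,V_+).
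$$
The two conditional means are $\tanh V_0$ and $\tanh\bigl(V_0+\operatorname{artanh}(\tanh V_-\tanh V_+)\bigr)$. They differ almost surely, so the second limit is strictly smaller. By Theorem 2,
$$
\liminf_n\,[L_{\rm split}-D_{k_n}(x^n)]<0\quad\text{a.s.}
$$

### 2) The rounding step suggested in [1] is too coarse

Let $I=[0,100]$ and let $K$ be the standard Gaussian density. Take the parameters of [1], namely $k=\lfloor\log\log n\rfloor$ and $h=\Delta=\delta=1/\log n$. Draw the inputs independently and uniformly from $I$.

For a phase $s$, the function $f_{P_s}$ is an average of at least $N$ i.i.d. random densities of $L_2$ norm at most $1$. Their mean is a density bounded by $100^{-m}$. Hence
$$
\mathbb E\|f_{P_s}\|_2^2\le100^{-m}+1/N.
$$

Let $q_s$ be the largest mass in Step 3 before the masses are rounded. Let $\mathcal B$ be the Euclidean ball of radius $2\sqrt m$ about the grid point carrying it. Its volume is at most $(8\pi e)^{m/2}\le9^m$. Once $\Delta\le1/2$, Markov's inequality gives $\int_{\mathcal B}f_u\ge1-(2-\Delta)^{-2}\ge1/2$ for every $u$ moved to that grid point. By (2) and the Cauchy–Schwarz inequality,
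$$
q_s/2\le\int_{\mathcal B}f_{\hat P_s}\le3^m\|f_{P_s}\|_2+2\|\hat f_s-f_{P_s}\|_1.
$$
Here $\omega=O(mh^2)$, and the choice $T=\log n$, $B=1$ gives $\eta=O(mh^2)$. Lemma 1 yields
$$
\mathbb Eq_s=O\bigl(0.3^m+3^m/\sqrt N+mh^2\bigr)=O(mh^2).
$$
The probability that $q_s\ge\delta/2$ in some phase is therefore $O(m^2h^2/\delta)$, which tends to zero.

So, with probability tending to one, $Q_s=0$ in every phase and all reconstructions tie in Step 4. With our tie-breaking the output is $0$, and the loss tends in probability to $10^4/3$. But $D_k\le1$, as clipping $Y_i$ to $I$ shows. By Fubini's theorem, even the one-sided conclusion fails for some individual sequence under these parameters.

## References

[1] K. Sivaramakrishnan and T. Weissman, "Universal denoising of discrete-time continuous-amplitude signals," arXiv:0807.3396, 2008.

[2] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Universal discrete denoising: Known channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

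[3] A. Dembo and T. Weissman, "Universal denoising for the finite-input general-output channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[4] K. Sivaramakrishnan and T. Weissman, "A context quantization approach to universal denoising," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[5] T.-E. Park and T. Moon, "Unsupervised neural universal denoiser for finite-input general-output noisy channel," in *Proc. AISTATS*, 2020, arXiv:2003.02623.

[6] M. Frey, J. H. Manton, and J. Zhu, "Universal denoising without channel knowledge," arXiv:2607.28948, 2026.

[7] D. C. Gilliland and J. F. Hannan, "On an extended compound decision problem," *Ann. Math. Statist.*, vol. 40, pp. 1536–1541, 1969.

[8] M. Mashayekhi, "On equivariance and the compound decision problem," *Ann. Statist.*, vol. 21, pp. 736–745, 1993.

[9] S. Majumdar, "Asymptotically optimal and admissible decision rules in compound compact Gaussian shift experiments," *Ann. Statist.*, vol. 24, pp. 196–211, 1996.

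[10] G. Ehrling, "On a type of eigenvalue problems for certain elliptic differential operators," *Math. Scand.*, vol. 2, 1954.

[11] R. van Handel, "Uniform observability of hidden Markov models and filter stability for unstable signals," *Ann. Appl. Probab.*, vol. 19, 2009, arXiv:0804.2885.

[12] L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*. Wiley, 1985.

[13] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1989, pp. 148–188.

[14] L. Devroye, "Exponential inequalities in nonparametric estimation," in *Nonparametric Functional Estimation and Related Topics*. Kluwer, 1991.
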